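\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Lie}{\mathcal L}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\ep}{\varepsilon}
\newcommand{\pl}{\preccurlyeq}

\title{\bf Learning the Poisson tensor together with the Hamiltonian from a single vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel method of Hu, Ortega, and Yin recovers a Hamiltonian, up to Casimir functions, from noisy values of its vector field when the Poisson tensor is known. It is shown here that the tensor does not need to be known. Consider an analytic Poisson tensor of rank at least four and an analytic Hamiltonian perturbed by an arbitrarily small Gaussian process. Almost surely, if the system has a stable equilibrium, its vector field determines both the tensor and the Hamiltonian, up to the unavoidable rescalings and shifts by Casimirs. On algebraic phase spaces, and for entire functions of Gaussian growth, this inverse problem is H\"older stable, and least squares solves it at a polynomial rate from samples in an arbitrarily small region. The statement fails in rank two. The proof rests on a quantitative, almost sure version of the non-integrability argument of Poincar\'e and Siegel.
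\end{abstract}

\tableofcontents

\section{Introduction}

A Poisson system is specified by two objects: a Poisson tensor $B$, which carries the geometry and the Casimir invariants, and a Hamiltonian $H$. Measurements of the dynamics only see their product $X_H=B\nabla H$.

Hu, Ortega, and Yin \cite{HOY} recover $H$ from noisy values of $X_H$ by a kernel ridge regression, and they identify the Casimir functions as the obstruction to uniqueness. Their theory, like the symplectic versions in \cite{HOY2,HMOV}, takes $B$ as given. Neural networks that learn $B$ as well were proposed in \cite{Jin,Sipka}. Frank and Gottwald \cite{FG} describe the joint estimation of $B$ and $H$ as an open problem, and they give a numerically successful algorithm for tensors that are affine in the state. We know of no identifiability theorem or convergence rate for a general unknown tensor.

There are good reasons to doubt that such a theorem exists. Near a point where it does not vanish, a vector field is Hamiltonian for infinitely many unrelated Poisson tensors. The same is true near the invariant tori of a non-degenerate integrable system \cite{Bog}. A model can therefore fit the data perfectly and still have the wrong energy and the wrong Casimirs.

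This paper shows that {\it for almost every analytic Hamiltonian with a stable equilibrium and at least two degrees of freedom, the Casimirs remain the only ambiguity when the Poisson tensor is unknown}. Three aspects of the result deserve comment.

First, it is nonparametric. The learner is not told the rank of $B$, its Casimirs, or its functional form.

Second, it is quantitative. Near a typical stable equilibrium the system is integrable to all orders, so the effects that identify $B$ are exponentially small. We show that they nevertheless yield a H\"older stability estimate, and hence a polynomial learning rate.

Finally, it builds on the theory of non-integrability. Poincar\'e observed that non-degenerate periodic orbits obstruct first integrals. Generic non-integrability was proved by Siegel \cite{Siegel} near elliptic equilibria and by Markus and Meyer \cite{MM} in the smooth category, and Gaussian random potentials are treated in \cite{EPR}. Closest to our uniqueness statement is the work of Kozlov, who extended Poincar\'e's argument to symmetry fields \cite{Kbook} and excluded additional integral invariants in certain systems with two degrees of freedom \cite{Kinv}. Those results concern exact invariants. We need to control approximate ones, for bivectors, in any dimension, and in the presence of Casimirs. To do so we combine the periodic orbits of Birkhoff and Lewis \cite{BL}, Yomdin's argument for Remez inequalities on thin sets \cite{Yomdin}, and a quantitative Kupka--Smale argument in the spirit of Kaloshin and Hunt \cite{KH}.

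\paragraph{Main Results.}
Let $P\subset\R^D$ be a connected real-analytic submanifold of dimension $d$, and let $B$ be an analytic Poisson tensor on $P$ of maximal rank $2n$. We put $P_0=\{B\neq0\}$, and $X_h=B\nabla h$ always refers to the true tensor. The Hamiltonian is
\begin{equation}\label{prior}
H=H_0+G|_P,
\end{equation}
where $H_0$ is any analytic function and $G$ is the centered Gaussian process with kernel $K(x,x')=\varsigma^2\exp(-|x-x'|^2/\eta^2)$. The amplitude $\varsigma>0$ and the bandwidth $\eta>0$ are arbitrary.

A {\bfi stable equilibrium} is a point where $B$ has rank $2n$ and the restriction of $H$ to the local symplectic leaf has a strict local extremum. One exists almost surely if, for instance, some leaf of dimension $2n$ is compact (see Section \ref{sec:ex}).

For the quantitative statements we call $P$ {\bfi algebraic} if its complex Zariski closure $V\subset\mathbb C^D$ has dimension $d$. Vector spaces and products of spheres are examples. Let $\E_A$ be the set of entire functions on $\mathbb C^D$ that are real on $\R^D$ and satisfy $|u(z)|\le Ae^{A|z|^2}$. A tensor on $P$ belongs to $\E_A$ if its ambient components are restrictions of such functions. Polynomials, the elements of the reproducing kernel Hilbert space $\mathcal H_K$, and almost all samples of $G$ belong to some $\E_A$.

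Given $H$, the data are $N$ independent and identically distributed pairs $(\mathbf Z^{(i)},\mathbf X^{(i)})$ with
\[
\mathbf X^{(i)}=X_H(\mathbf Z^{(i)})+\mathbf e^{(i)},\qquad \mathbb E[\mathbf e^{(i)}\mid\mathbf Z^{(i)}]=0,\qquad \mathbb E|\mathbf e^{(i)}|^2<\infty .
\]
The law $\mu$ of $\mathbf Z^{(i)}$ has compact support in $P$ and dominates a positive multiple of the volume on some nonempty open set. That set need not contain an equilibrium. Let $\mathcal P_A$ be the set of pairs $(B',H')$ in $\E_A$ such that $B'$ is a Poisson tensor on $P$. The estimator is any measurable choice of
\begin{equation}\label{ls}
(\widehat B_N,\widehat H_N)\in\mathop{\arg\min}_{(B',H')\in\mathcal P_A}\ \frac1N\sum_{i=1}^N\big|B'\nabla H'(\mathbf Z^{(i)})-\mathbf X^{(i)}\big|^2 .
\end{equation}
Minimizers exist by Montel's theorem.

If $f$ and $g$ are Casimirs and $f$ has no zeros, then $(fB,(H-g)/f)$ generates the same vector field as $(B,H)$. We therefore measure the error on a compact set $\K\subset P_0$ by
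\[
\operatorname{err}_\K(B',H')=\inf_{f\in C^\infty(P_0)}\ \sup_\K\big(|B'-fB|+|X_f|+|X_{H-fH'}|\big).
\]

\begin{theorem}[{\bf Joint recovery of the tensor and the Hamiltonian}]\label{main}
Let $2n\ge4$. For almost every $H$ in \eqref{prior} that has a stable equilibrium, the following holds.
\begin{description}
\item[(i)] If an analytic Poisson tensor $B'$ and an analytic function $H'$ on $P$ satisfy $B'\nabla H'=X_H$, then $B'=fB$ and $H=fH'+g$ for analytic Casimirs $f,g$ on $P_0$.
\end{description}
Suppose in addition that $P$ is algebraic and that $B$ and $H_0$ belong to some $\E_{A}$. Then there is $\gamma=\gamma(P,B,H)>0$ such that, for all $A$, $\mu$, and $\K$:
\begin{description}
\item[(ii)] There is a constant $C$ such that every bivector field $B'$ and function $H'$ in $\E_A$ satisfy
\[
\operatorname{err}_\K(B',H')\le C\big(\|B'\nabla H'-X_H\|_{L^2(\mu)}+\|[B',B']\|_{L^2(\mu)}\big)^{\gamma}.
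\]
\item[(iii)] If $A$ is so large that $(B,H)\in\mathcal P_A$, then $\mathbb E\operatorname{err}_\K(\widehat B_N,\widehat H_N)=O(N^{-\gamma/4})$, where the expectation is over the data.
\end{description}
\end{theorem}

Here $[B',B']$ is the Schouten bracket, so {\bf(ii)} also applies when the Jacobi identity is only imposed by a penalty. The paper is organized as follows.

\begin{enumerate}[leftmargin=*]
\item Section \ref{sec:pre} collects the classical results that we use.
\item Section \ref{sec:id} constructs periodic orbits near the equilibrium and bounds their non-degeneracy from below. It deduces that nearly invariant bivectors are nearly proportional to $B$, and proves {\bf(i)}. Three technical proofs are given in the appendices.
\item Section \ref{sec:err} proves {\bf(ii)} and {\bf(iii)}. It also shows that $B$ can be learned up to a scalar factor by a convex regression followed by an eigenvalue problem.
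\item Section \ref{sec:ex} gives examples and shows why the hypotheses are needed.
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

\subsection{Poisson tensors}

A bivector field on $P$ is a skew-symmetric matrix function with range in $TP$. It is Poisson if $[B,B]=0$, and a function $f$ is a Casimir if $X_f=0$. We use the following standard facts.
\begin{description}
\item[(F1)] For any bivector field $B'$ and $X'=B'\nabla H'$, the Lie derivative $\Lie_{X'}B'$ is a constant multiple of the contraction of $[B',B']$ with $dH'$.
\item[(F2)] If $B$ is Poisson, then $[fB,fB]=\pm2f\,X_f\wedge B$.
\item[(F3)] If $B(x)$ has rank at least four, then $v\mapsto v\wedge B(x)$ is injective.
\item[(F4)] Each point where $B$ has maximal rank $2n$ lies in an analytic {\bfi Darboux chart} $(q,p,c)\in\R^n\times\R^n\times\R^r$, $r=d-2n$, in which $B=\sum\partial_{q_j}\wedge\partial_{p_j}$ \cite{Weinstein}.
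\end{description}

\subsection{Gaussian Hamiltonians}

The functions
\begin{equation}\label{basis}
e_\alpha(x)=\varsigma\,\big(2^{|\alpha|}\eta^{-2|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-x\cdot x/\eta^2},\qquad\alpha\in\mathbb N^D,
\end{equation}
form an orthonormal basis of $\mathcal H_K$ \cite{SHS}, and $G=\sum\xi_\alpha e_\alpha$ with independent standard normal $\xi_\alpha$. Almost surely $|\xi_\alpha|=O(1+|\alpha|)$, so $G$ lies in some $\E_A$. The Cameron--Martin formula \cite{Boga} and the Cauchy--Schwarz inequality give
\begin{equation}\label{CM}
\mathbb P(H\in\mathcal B)^2\le e^{\|h\|_{\mathcal H_K}^2}\,\mathbb P(H+h\in\mathcal B)
\end{equation}
for every measurable set $\mathcal B$ and every $h\in\mathcal H_K$.

\subsection{Polynomial inequalities}

Let $p\ne0$ be a real polynomial of degree at most $s\ge1$. In (P1) and (P2), $U\subset\R^d$ is a ball of radius $t$ and $C$ depends only on $d$.
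\begin{description}
\item[(P1)] For measurable $E\subset U$ we have $\sup_U|p|\le(4d\operatorname{vol}U/\operatorname{vol}E)^s\sup_E|p|$ \cite{BG}. On the concentric complex ball of radius $t'\ge t$, Bernstein's inequality gives $|p|\le(Ct'/t)^s\sup_U|p|$.
\item[(P2)] If $s\delta\le t$, the points of $U$ within distance $\delta$ of $\{p=0\}$ have volume at most $Cs\delta t^{d-1}$ \cite{Wongkew}.
\item[(P3)] Let $P$ be algebraic, let $E\subset P$ be compact with nonempty interior, and let $\K\subset V$ be compact. Then $\sup_\K|p|\le C^s\sup_E|p|$ for polynomials on $\R^D$, with $C=C(E,\K)$. This is Sadullaev's theorem \cite{Sad}. It applies because $V$ is irreducible and $E$ is not pluripolar in $V$.
\item[(P4)] For a holomorphic function $u$, the quantity $\log\sup_{|z|\le t}|u(z)|$ is convex in $\log t$ (Hadamard).
\end{description}

\section{Identifiability of the Poisson tensor}\label{sec:id}

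From now on $X=X_H$ and $m=n-1\ge1$. The integer $\ell$ is large and depends only on $d$.

\subsection{Models of a twisting equilibrium}

\begin{definition}[{\bf Twisting equilibrium}]
An equilibrium in a Darboux chart is {\bfi twisting} if the Hessian of $H$ along the leaf is definite, its frequencies $\omega\in\R^n$ satisfy no resonance of order at most $4\ell$, and the Birkhoff normal form $\omega\cdot I+\frac12I\cdot QI+\cdots$ on the leaf satisfies $\det\left(\begin{smallmatrix}Q&\omega\\ \omega^\top&0\end{smallmatrix}\right)\ne0$.
\end{definition}

\begin{lemma}\label{twist}
On any fixed countable family of plaques $\{c=\mathrm{const}\}$, almost surely every local extremum of $H$ is twisting. Consequently, almost every $H$ that has a stable equilibrium has a twisting one.
\end{lemma}

\begin{proof}
Consider the $4$-jets on $\R^{2n}$ with zero linear part that have a degenerate Hessian, or have a definite Hessian but are not twisting. They form a semialgebraic set of codimension at least $2n+1$, since $Q$ can be prescribed freely by changing the quartic terms. By \eqref{basis}, the jet of $H$ at a point of a plaque is a non-degenerate Gaussian vector. It therefore lies within $\delta$ of a given bounded part of this set with probability $O(\delta^{2n+1})$, locally uniformly in the point. Testing on grids of mesh $\delta\to0$ proves the first claim.

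For the second, take the plaques with rational $c$ in a countable Darboux atlas. A strict local extremum on one plaque produces local extrema on all nearby plaques.
\end{proof}

Fix a Darboux chart, numbers $t_0,A_0>0$, and a compact set $\mathcal J$ of pairs $(x_0,H_1)$, where $H_1$ is a polynomial of degree less than $4\ell$ with a twisting equilibrium at $x_0$. Let $\mathcal G$ be the set of Hamiltonians $H$ that have an equilibrium $x_*$ with two properties:
\begin{itemize}
\item the point $x_*$ and the Taylor polynomial of $H$ at $x_*$ form a pair in $\mathcal J$;
\item $H$ is holomorphic and bounded by $A_0$ on $\BB(t_0)$.
\end{itemize}
Here $\BB(t)$ is the complex chart ball of radius $t$ about $x_*$. Countably many such sets cover all Hamiltonians with a twisting equilibrium, so it suffices to treat one $\mathcal G$. Constants $C$ may depend on $\mathcal G$ and $K$.

\medskip\noindent{\bf Notation.}\quad Let $M$ be a large integer and $\rho=M^{-1/4}$. We write $a\pl b$ if $|a|\le M^{C_d}b$ for all large $M$, where the exponent $C_d$ depends only on $d$, and in particular not on $\ell$. Only finitely many such estimates are used. We fix $\ell$ so large that every quantity shown to be $\pl M^{-\ell/2}$ tends to zero.

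\medskip
Choose an $M^{-\ell}$-net of $\mathcal J$ with at most $M^C$ elements. For each element $(x_0,H_1)$, Birkhoff's theorem \cite{SM} with $c$ as a parameter gives new Darboux coordinates $(q,p,c)$, centered at $x_0$, in which
\[
H_1=E_0(c)+h^0(I,c)+O(|(q,p)|^{4\ell}),\qquad I_j=\tfrac12(q_j^2+p_j^2),\qquad h^0(0,c)=0 .
\]
By compactness of $\mathcal J$, the coordinate change, its inverse, $E_0$, and $h^0$ are holomorphic and uniformly bounded on balls of fixed radius. We call these deterministic data a {\bfi model}. We say that $H$ is {\bfi close} to the model if
\begin{equation}\label{close}
|H-E_0(c)-h^0(I,c)|\le M^{1-\ell}\quad\text{for complex }|q_j|,|p_j|,|c_i|\le4\rho .
\end{equation}
For large $M$, every $H\in\mathcal G$ is close to a model with $|x_0-x_*|\le M^{-\ell}$. All the estimates that we derive from \eqref{close} remain true if its right side is doubled.

Let $\mathcal D$ be the real region $\rho^2\le I_j\le2\rho^2$, $|c_i|\le2\rho$. Write $J=(I_1,\dots,I_m)$, let $\theta\in\mathbb T^m$ be the conjugate angles, and let $\tau\in\mathbb T=\R/2\pi\mathbb Z$ be the angle conjugate to $I_n$. Put
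\[
E=H-E_0(c),\qquad y=(E,c)\in\R^{r+1}.
\]
The functions $y$ are conserved by $X$. Since $\omega_n\ne0$, we can solve for $I_n=-k(\theta,J,\tau,y)$. By \eqref{close} and Cauchy's estimates, $\|k-k^0\|_{C^8}\pl M^{-\ell}$, where $k^0(J,y)$ is obtained in the same way from $h^0$. In the coordinates $(\theta,J,\tau,y)$, the field $X^\circ=X/X[\tau]$ reads
\begin{equation}\label{reduced}
\dot\tau=1,\qquad\dot\theta=\partial_Jk,\qquad\dot J=-\partial_\theta k,\qquad\dot y=0 .
\end{equation}
We denote its flow by $\phi_t$. Put $\Omega=\partial_Jk^0$. The twisting condition says that $\partial_J\Omega$ has a uniformly bounded inverse.

Let $I^\flat=\frac32\rho^2(1,\dots,1)$, let $J^\flat$ consist of its first $m$ entries, and introduce the scaled variables
\[
\widehat J=\frac{J-J^\flat}{\kappa_1\rho^2},\qquad \widehat y=\Big(\frac{E-h^0(I^\flat,c)}{\kappa_1\rho^2},\ \frac c\rho\Big).
\]
For a small constant $\kappa_1>0$, the set $\mathcal U_M$ on which all scaled variables lie in $[-1,1]$ is contained in the interior of $\mathcal D$. On it, the map $(\theta,\tau,\widehat J,\widehat y)\mapsto(q,p,c)/\rho$ is bi-Lipschitz, uniformly in $M$.

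\subsection{Non-degenerate periodic orbits}

A {\bfi level} is a value $y$ with $\widehat y\in M^{-1}\mathbb Z^{r+1}\cap[-\frac12,\frac12]^{r+1}$. A vector $\nu=(a_1/b_1,\dots,a_m/b_m)$ of reduced fractions is {\bfi admissible} at that level if
\begin{itemize}
\item the denominators $b_j\in[M,2M]$ are pairwise coprime, and
\item $\nu=\Omega(J_\nu,y)$ for some $J_\nu$ with $\widehat J_\nu\in[-\frac12,\frac12]^m$.
\end{itemize}
Put $T_\nu=2\pi b_1\cdots b_m\pl1$. Let $\Pi_\nu$ be the restriction of $\phi_{T_\nu}$ to the section $\{\tau=0\}$. That section has coordinates $(u,y)$, where $u=(\theta,J)$.

\begin{proposition}[{\bf A sampling set of periodic orbits}]\label{orbits}
Let $M$ be large and let $H$ be close to a model. Every level $y$ has at least $M^m/C$ admissible vectors $\nu$, and the following hold.
\begin{description}
\item[(i)] For initial scaled variables in $[-\frac34,\frac34]$ and $0\le t\le T_\nu$, the $C^6$ distance from $\phi_t$ to the shear $(\theta+t\Omega(J,y),J,\tau+t,y)$ is $\pl M^{-\ell}$.
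\item[(ii)] The map $\Pi_\nu:(\theta,J,y)\mapsto(\theta',J',y)$ is given by
\begin{equation}\label{gen}
\theta'=\theta+\partial_{J'}S,\qquad J'=J-\partial_\theta S,
\end{equation}
where $S=S_\nu(\theta,J',y)$ is periodic in $\theta$ and $\|S-T_\nu(k^0-\nu\cdot J')\|_{C^5}\pl M^{-\ell}$. It has a fixed point $x_{y,\nu}$ on the level $y$ with $|J-J_\nu|\pl M^{-\ell}$.
\item[(iii)] Let $Z_M$ be the union of the orbits of all the points $x_{y,\nu}$. Let $U$ be a real ball of radius $C\rho$ in the original chart that contains $\mathcal U_M$. There is $\kappa_0>0$, independent of $M$, such that $\sup_U|p|\le C^s\sup_{Z_M}|p|$ for every polynomial $p$ of degree $s\le\kappa_0M$.
\end{description}
\end{proposition}

The proof is in Appendix \ref{app:orbits}. The next lemma, proved in Appendix \ref{app:alg}, says which kind of non-degeneracy we need.

Consider maps $\Pi_0,\dots,\Pi_r$ of the form \eqref{gen} with $\det(1+\partial_\theta\partial_{J'}S_l)\ne0$, and fixed points $x_0,\dots,x_r$ with a common value of $y$. Let $\mathbf j$ be the list of all derivatives of orders $2$, $3$, and $4$ of $S_l$ at $x_l$, for $0\le l\le r$. We write $|\cdot|_s$ for the size of the $s$-jet at $x_l$, and $\beta_0=\sum\partial_{\theta_j}\wedge\partial_{J_j}$.

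\begin{lemma}[{\bf Rigidity of jets}]\label{alg}
There are a nonconstant polynomial $\Phi$ and a constant $C$, depending only on $m$ and $r$, with the following property. If $\Phi(\mathbf j)\ne0$ and $\Gamma=C(1+|\mathbf j|)^C/|\Phi(\mathbf j)|$, then all functions $F$, vector fields $Y$, and bivector fields $\beta$ on the section satisfy
\begin{align}
|\partial_uF(x_l)|&\le\Gamma\,|\Pi_l^*F-F|_1,\label{ra}\\
\max_l|Y(x_l)|&\le\Gamma\max_l\big(|\Pi_l^*Y-Y|_1+|dy(Y(x_l))-dy(Y(x_0))|\big),\label{rb}\\
\operatorname{dist}(\beta(x_l),\R\beta_0)&\le\Gamma\,\big(|\Pi_l^*\beta-\beta|_2+|\iota_{dy}\beta|_2\big).\label{rc}
\end{align}
\end{lemma}

\begin{proposition}[{\bf Almost sure non-degeneracy}]\label{KS}
There is a constant $C_*$ such that the following holds almost surely for all large $M$. For every model to which $H$ is close, every level $y$, and all distinct admissible $\nu_0,\dots,\nu_r$, the fixed points $x_{y,\nu_l}$ satisfy $|\Phi(\mathbf j)|\ge M^{-C_*M}$.
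\end{proposition}

The proof is in Appendix \ref{app:KS}. The two propositions match: the orbits determine polynomials of degree proportional to $M$, and their non-degeneracy is at least $M^{-C_*M}$. This is what produces a power law below.

\subsection{Nearly invariant tensors}

For a bivector field $B'$ put $W(B')=B'\otimes B-B\otimes B'$. It vanishes exactly where $B'$ and $B$ are linearly dependent.

\begin{theorem}[{\bf Local rigidity}]\label{local}
For almost every $H\in\mathcal G$ there is $\gamma>0$ with the following property. Let $F$ be a function and $B'$ a bivector field, real at real points, holomorphic and bounded by $A_1$ on $\BB(t_1)$, $t_1\le t_0$. Let $\ep<\ep_0(H,A_1,t_1)$ and $L=\log(1/\ep)$.
\begin{description}
\item[(i)] If $|X[F]|\le\ep$ on $\BB(t_1)$, then $|X_F\wedge X|\le\ep^\gamma$ on $\BB(L^{-1/8})$.
\item[(ii)] If $|\Lie_XB'|\le\ep$ on $\BB(t_1)$, then $|W(B')|\le\ep^\gamma$ on $\BB(L^{-1/8})$.
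\end{description}
\end{theorem}

\begin{proof}
Fix $H\in\mathcal G$ satisfying the conclusion of Proposition \ref{KS}, and for each large $M$ fix a model close to $H$ with $|x_0-x_*|\le M^{-\ell}$. We use the Euclidean structure of the original Darboux chart and put $\Delta=\sum_i(X^i)^2$. On $\mathcal U_M$ we have $\Delta\ge\rho^2/C$, because $|X[\tau]|\ge1/C$ and $|d\tau|\le C/\rho$.

The tensors below depend on $\ep$ and on $F$ or $B'$. All bounds are uniform in these data and hold for small $\ep$. A tensor $v$ is {\it moderate} if, for some fixed $j$, the tensor $\Delta^jv$ is holomorphic and uniformly bounded on a fixed ball about $x_*$. It is {\it negligible} if moreover $|\Delta^jv|\le\ep^\gamma$ on $\BB(L^{-1/8}/C)$ for some $\gamma,C>0$. Negligible tensors remain negligible under sums, under products with moderate tensors, and, by Cauchy's estimates, under differentiation.

For a parameter $\kappa>0$ let $M=\lfloor\kappa L/\log L\rfloor$. Then
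\[
M^M=\ep^{-\kappa+o(1)},\qquad\rho=L^{-1/4+o(1)},
\]
and fixed powers of $M$ are $\ep^{-o(1)}$. A quantity is {\it small} if there is $\gamma>0$ such that, for every sufficiently small $\kappa$, it is eventually at most $\ep^\gamma$. Since $\mathcal U_M\subset\BB(C\rho)$, a negligible tensor and its derivatives are small on $\mathcal U_M$, in any of our coordinates. By Proposition \ref{KS}, $\Gamma\le\ep^{-C_*\kappa-o(1)}$. So $\Gamma$ times a small quantity is small.

\medskip\noindent{\bf Step 1:} {\it A moderate tensor $v$ that is small on $Z_M$ is negligible, with the same $j$ and on the ball $\BB(L^{-1/8})$.}
Fix $\kappa$ and $\gamma$ such that $|\Delta^jv|\le\ep^\gamma$ on $Z_M$. Let $\kappa'=\min(\gamma,\kappa_0\kappa/2)$ and $s=\lfloor\kappa'L/\log L\rfloor\le\kappa_0M$. Let $p$ be the Taylor polynomial of degree $s$ at $x_*$ of a component of $\Delta^jv$. Its error on $\BB(t)$ is at most $(Ct)^s$, so $|p|\le\ep^{\kappa'/4-o(1)}$ on $Z_M$. By Proposition \ref{orbits}{\bf(iii)} and (P1),
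\[
\sup_{\BB(L^{-1/8})}|p|\le(CL^{-1/8}/\rho)^s\,\ep^{\kappa'/4-o(1)}=\ep^{\kappa'/8-o(1)} .
\]
The Taylor error on that ball obeys the same bound.

\medskip\noindent{\bf Step 2:} {\it Transport along the orbits.}
For a multivector field $\mathcal T$, let $\overline{\mathcal T}=\iota_{d\tau}(X^\circ\wedge\mathcal T)$ be its projection along $X$ onto the hypersurfaces $\tau=\mathrm{const}$. Then $X\wedge\mathcal T=X\wedge\overline{\mathcal T}$. Since $\Lie_{gX}\mathcal T-g\Lie_X\mathcal T$ is divisible by $X$ for any function $g$, and $\Lie_{X^\circ}d\tau=0$, we have
\[
\Lie_{X^\circ}\overline{\mathcal T}=X[\tau]^{-2}\,\iota_{d\tau}(X\wedge\Lie_X\mathcal T).
\]
Suppose that $X\wedge\Lie_X\mathcal T$ is negligible. Integrating this identity and using Proposition \ref{orbits}{\bf(i)}, we find that the $2$-jet of $\phi_t^*\overline{\mathcal T}-\overline{\mathcal T}$ at $x_{y,\nu}$ is small for $0\le t\le T_\nu$. At $t=T_\nu$, this bounds the invariance defects in \eqref{ra}--\eqref{rc}. At the other times, it carries the conclusions of those inequalities from $x_{y,\nu}$ to its whole orbit.

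\medskip\noindent{\bf Step 3:} {\it If $F$ is moderate and $X[F]$ is negligible, then $dF\wedge dH\wedge dc_1\wedge\dots\wedge dc_r$ is negligible.}
Every $x_{y,\nu}$ belongs to a tuple as in Proposition \ref{KS}. By Step 2 and \eqref{ra}, $\partial_uF$ is small on $Z_M$. So is $X[F]$. Hence the form is small on $Z_M$, and Step 1 applies. In particular, the oscillation of $F$ on each set $\mathcal U_M\cap\{y=\mathrm{const}\}$ is small.

In a Darboux chart this form has the same components as $X_F\wedge X$, up to order and signs. Taking $j=0$ proves {\bf(i)}.

\medskip\noindent{\bf Step 4:} {\it If a vector field $Y$ is moderate and $X\wedge[X,Y]$ is negligible, then $X\wedge Y$ is negligible.}
Let $g$ be one of $H,c_1,\dots,c_r$. Since $X[g]=0$,
\[
\iota_{dg}(X\wedge[X,Y])=-X[Y[g]]\,X .
\]
Taking the inner product with $X/\Delta$ shows that $X[Y[g]]$ is negligible. By Step 3, the vector $dy(Y)=dy(\overline Y)$ has small oscillation on each level. So \eqref{rb} and Step 2 show that $\overline Y$ is small on $Z_M$. Now apply Step 1 to $X\wedge Y$.

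\medskip\noindent{\bf Step 5:} {\it Proof of {\bf(ii)}.}
For $g$ as above, $Y=\iota_{dg}B'$ satisfies $[X,Y]=\iota_{dg}\Lie_XB'$. By Step 4, $\overline Y=\iota_{dg}\overline{B'}$ is small on $\mathcal U_M$, together with its derivatives. Thus \eqref{rc} shows that $\overline{B'}(x_{y,\nu})$ is at a small distance from $\R\beta_0$.

The true tensor satisfies $\overline B=\beta_0$, because $\tau$ Poisson commutes with $\theta$ and $J$, and $\iota_{dy}\overline B=0$. It is also invariant under $\phi_t$. By Step 2, $X\wedge B'$ is therefore at a small distance from $\R\,X\wedge B$ at every point of $Z_M$.

In a Darboux chart $|X\wedge B|^2=(n-1)\Delta$. Since $n\ge2$, we may define the moderate tensors
\[
f=\frac{\langle X\wedge B',X\wedge B\rangle}{(n-1)\Delta},\qquad\Theta=B'-fB,\qquad Y=\frac{\iota_{X^\flat}\Theta}{\Delta},
\]
where $X^\flat$ is the Euclidean dual of $X$. By Step 1, $X\wedge\Theta$ is negligible. Its Lie derivative along $X$ is $X\wedge\Lie_XB'-X[f]\,X\wedge B$. Hence $X[f]$ is negligible, and so is $\Lie_X\Theta$.

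The identity $\iota_{X^\flat}(X\wedge\Theta)=\Delta(\Theta-X\wedge Y)$ shows that $\Theta-X\wedge Y$ is negligible. Therefore $X\wedge[X,Y]=\Lie_X(X\wedge Y)$ is negligible. By Step 4, so is $X\wedge Y$, and hence so is $\Theta$. It follows that $W(B')=W(\Theta)$ is small on $Z_M$, and Step 1 with $j=0$ gives {\bf(ii)}.

All the exponents obtained depend only on $C_*$ and $\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\bf(i)}]
By Lemma \ref{twist} we may assume that Theorem \ref{local} applies. By (F1), $\Lie_XB'=0$, so every small $\ep$ is allowed. Thus $|W(B')|\le\exp(-\gamma t^{-8})$ on $\BB(t)$ for small $t$. By analyticity $W(B')=0$ on $P$, so $B'=fB$ on $P_0$ with $f$ analytic.

By (F2) and (F3), $fX_f=0$ on the dense set where $B$ has rank $2n$. Hence $X_f=0$ where $f\ne0$. It also vanishes in the interior of $\{f=0\}$, so it vanishes everywhere by continuity. Finally, $X_{fH'}=fB\nabla H'=X_H$, so $H-fH'$ is a Casimir.
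\end{proof}

\section{Stability and estimation error analysis}\label{sec:err}

In this section $P$ is algebraic, $B$ and $H$ belong to some $\E_A$, and $H$ satisfies the conclusion of Theorem \ref{local}. Sums, products, and derivatives of elements of $\E_A$ lie in $\E_{A'}$, where $A'$ depends only on $A$ and $D$. The exponent $\gamma>0$ may decrease from line to line. It never depends on $A$, $\mu$, or $\K$.

\begin{lemma}[{\bf Propagation of smallness}]\label{prop}
Let $\K\subset V$ be compact. The following hold uniformly in $u\in\E_A$.
\begin{description}
\item[(i)] $\sup_\K|u|\le C\|u\|_{L^2(\mu)}^{1/(d+2)}$.
\item[(ii)] If $\ep$ is small, $L=\log(1/\ep)$, and $|u|\le\ep^\gamma$ on $\BB(L^{-1/8})$, then $\sup_\K|u|\le\ep^{b\gamma/2}$. Here $b>0$ depends only on the chart.
\end{description}
\end{lemma}

\begin{proof}
By Cauchy's estimates on the ball of radius $\sqrt s$, the ambient Taylor polynomial of $u$ of degree $s$ has error at most $\delta_s=(C/s)^{s/2}$ on any fixed compact set.

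{\bf(i)} Let $E$ be a closed coordinate ball on which $\mu$ dominates a multiple of the volume. Since $u$ is uniformly Lipschitz on $E$, we have $\delta:=\sup_E|u|\le C\|u\|_{L^2(\mu)}^{2/(d+2)}$. By (P3), $\sup_\K|u|\le C_1^s(\delta+\delta_s)+\delta_s$ for some $C_1>1$. For small $\delta$, take the largest $s$ with $C_1^s\le\delta^{-1/2}$. Then $\delta_s=O(\delta)$, and the claim follows.

{\bf(ii)} Let $t_1$ be a small fixed radius. By (P3), a polynomial $p$ of degree $s$ satisfies $\sup_{\BB(t_1)}|p|\le C^s\sup_{\BB(t_1/2)}|p|$. Using (P4), and (P3) once more, we obtain
\[
\sup_\K|p|\le C^st^{-C_2s}\sup_{\BB(t)}|p|\qquad(t\le t_1/2),
\]
where $C_2\ge4$ depends only on the chart. Let $b=1/(4C_2)$. By (P4), $|u|\le C\ep^{4b\gamma}$ on $\BB(L^{-b})$. Take $t=L^{-b}$ and $s=\lfloor4b\gamma L/\log L\rfloor$. Then $\delta_s=\ep^{2b\gamma-o(1)}$, and
\[
\sup_\K|u|\le C^sL^{s/4}\big(C\ep^{4b\gamma}+\delta_s\big)+\delta_s\le\ep^{b\gamma-o(1)}.\qedhere
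\]
\end{proof}

Applying Lemma \ref{prop}{\bf(i)}, Theorem \ref{local}, and Lemma \ref{prop}{\bf(ii)} in this order gives the next statement.

\begin{proposition}[{\bf Global rigidity}]\label{global}
For compact $\K\subset V$, every function $F$ and bivector field $B'$ in $\E_A$ satisfy
\[
\sup_\K|X_F\wedge X|\le C\|X[F]\|_{L^2(\mu)}^\gamma,\qquad\sup_\K|W(B')|\le C\|\Lie_XB'\|_{L^2(\mu)}^\gamma .
\]
\end{proposition}

The first inequality says that a nearly conserved quantity is nearly dependent on the energy and the Casimirs. Searching for such a quantity is the initialization step in \cite{FG}.

\begin{proof}[Proof of Theorem \ref{main}{\bf(ii)}]
Let $X'=B'\nabla H'$, and let $\ep$ be the sum of the two norms in the statement. Since $\operatorname{err}_\K$ is bounded on $\E_A$, we may assume that $\ep$ is small. By Lemma \ref{prop}{\bf(i)} and Cauchy's estimates, $X'-X$ and $[B',B']$ are $O(\ep^{1/(d+2)})$ in $C^1$ on compact subsets of $P$. By (F1), the same bound holds in $C^0$ for $\Lie_XB'=\Lie_{X-X'}B'+\Lie_{X'}B'$.

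Put $f=\langle B',B\rangle/\langle B,B\rangle$, using the ambient components. Proposition \ref{global} and Cauchy's estimates give $B'-fB=O(\ep^\gamma)$ in $C^1$ on compact subsets of $P_0$. On such sets we therefore have
\[
X=fX_{H'}+O(\ep^\gamma),\qquad fX_f\wedge B=O(\ep^\gamma),
\]
the second by (F2).

Fix a closed ball in $P$ on which $B$ has rank $2n$ and $X\ne0$. The first relation gives $|f|\ge1/C$ there. The second and (F3) then give $X_f=O(\ep^\gamma)$ there. The field $\langle B,B\rangle^2X_f$ lies in a fixed class $\E_{A'}$. Lemma \ref{prop}{\bf(i)}, applied with the volume on that ball, extends the bound on $X_f$ to $\K$. Finally, $X_{H-fH'}=X-fX_{H'}-H'X_f=O(\ep^\gamma)$ on $\K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\bf(iii)}]
Let the support of $\mu$ lie in $[-R,R]^D$, and let $\mu_N$ be the empirical measure. For $(B',H')\in\mathcal P_A$ write $X'-X=\sum v_\alpha x^\alpha$. Cauchy's estimates give $|v_\alpha|\le C(2R)^{-|\alpha|}$, uniformly on $\mathcal P_A$. The empirical risk of $X'$ minus that of $X$ differs from $\|X'-X\|^2_{L^2(\mu)}$ by at most
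\[
C\sum_{\alpha,\alpha'}\frac{|(\mu_N-\mu)(x^{\alpha+\alpha'})|}{(2R)^{|\alpha|+|\alpha'|}}+C\sum_\alpha\frac{1}{(2R)^{|\alpha|}}\Big|\frac1N\sum_i\mathbf e^{(i)}(\mathbf Z^{(i)})^\alpha\Big| .
\]
This bound does not depend on $X'$, and its expectation is $O(N^{-1/2})$. The difference of risks is nonpositive at the minimizer, so
\begin{equation}\label{fit}
\mathbb E\|\widehat B_N\nabla\widehat H_N-X\|^2_{L^2(\mu)}=O(N^{-1/2}).
\end{equation}
We may assume $\gamma\le1$. Part {\bf(ii)} and Jensen's inequality conclude the proof.
\end{proof}

\noindent{\bf A spectral kernel estimator.}\quad Problem \eqref{ls} is not convex. If only the line $\R B(x)$ is wanted, and with it the symplectic leaves, the Jacobi identity can be dropped.

Take $A$ such that $B,X\in\E_A$. Let $\widetilde X$ be the least squares fit to the data over the convex set of vector fields on $P$ in $\E_A$. Let $\mathcal F$ be the Hilbert space of bivector fields on $P$ with components in the reproducing kernel Hilbert space of $\exp(3A\,x\cdot x')$. It contains $B$, and each of its balls lies in some $\E_{A'}$. Fix a known measure $\mu_0$ that satisfies the same assumptions as $\mu$, and put $\lambda=N^{-1/(2d+4)}$. Let $\widetilde B$ solve the generalized eigenvalue problem
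\[
\min\big\{\|\Lie_{\widetilde X}B'\|^2_{L^2(\mu_0)}+\lambda\|B'\|^2_{\mathcal F}\ :\ \|B'\|_{L^2(\mu_0)}=1\big\}.
\]
The minimum is attained because $\mathcal F\to L^2(\mu_0)$ is compact.

\begin{proposition}
For every $\delta>0$ and compact $\K\subset P$ there is $C$ such that $\sup_\K|W(\widetilde B)|\le CN^{-\gamma/(4d+8)}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
The proof of \eqref{fit} applies to $\widetilde X$. By Markov's inequality, Lemma \ref{prop}{\bf(i)}, and Cauchy's estimates, with probability at least $1-\delta$ we have $\|\Lie_{\widetilde X-X}B'\|^2_{L^2(\mu_0)}\le C\lambda\|B'\|^2_{\mathcal F}$ for all $B'$. Testing with a multiple of $B$ shows that the minimum is at most $C\lambda$. Hence $\|\widetilde B\|_{\mathcal F}\le C$ and $\|\Lie_X\widetilde B\|^2_{L^2(\mu_0)}\le C\lambda$. Now apply Proposition \ref{global}.
\end{proof}

\section{Examples}\label{sec:ex}

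\subsection{Systems that are almost surely learnable}

By Lemma \ref{twist}, a stable equilibrium exists almost surely as soon as $H$ almost surely attains its minimum on one fixed leaf of dimension $2n$.

\begin{example}[{\bf Compact leaves}]
This holds for every $H_0$ if some leaf of dimension $2n$ is compact. Examples are compact symplectic manifolds of dimension at least four, such as the phase space $S^2\times S^2$ used in \cite{HOY}, and the duals of $\mathfrak{so}(k)$ for $k\ge4$ and of $\mathfrak{su}(k)$ for $k\ge3$. In the symplectic case the Casimirs are constants, so $X_H$ determines the symplectic form up to a constant factor.
\end{example}

\begin{example}[{\bf Heavy top and underwater vehicle}]
The generic leaves of the heavy top are closed plane bundles over $S^2$. Those of the underwater vehicle are closed copies of $\R^3\times SO(3)$. The physical Hamiltonians $H_0$ are polynomials that grow quadratically on each such leaf, while $G(x)=o(|x|)$ almost surely. So the whole of Theorem \ref{main} holds almost surely, for every amplitude $\varsigma>0$.
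\end{example}

\subsection{The role of the hypotheses}

\begin{example}[{\bf Rank two}]
If $B$ has rank two, then every multiple of $B$ is Poisson by (F2). The pair $((1+H^2)B,\arctan H)$ therefore violates Theorem \ref{main}{\bf(i)} for every $H$ with $X_H\not\equiv0$. On $\mathfrak{so}(3)^*$ even the leaves are undetermined: the field $x\times\nabla H$ is also generated by the Poisson tensor $v\mapsto\nabla H\times v$ and the Hamiltonian $-|x|^2/2$.
\end{example}

\begin{example}[{\bf No recurrence}]
Near a point of maximal rank where $X_H\ne0$, there is a Darboux chart with $H=p_1$. On that chart, the rank two tensor $\partial_{q_1}\wedge\partial_{p_1}$ generates the same field. So some hypothesis that forces recurrence is necessary.
\end{example}

\begin{example}[{\bf Exceptional Hamiltonians}]
For a product of two systems, the pairs $(B_1+B_2,H_1+H_2)$ and $(B_1+2B_2,H_1+H_2/2)$ generate the same field. So ``almost every'' cannot be replaced by ``every''.
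\end{example}

\section{Conclusion}

Almost every analytic Poisson system of rank at least four with a stable equilibrium is determined by its vector field, up to Casimirs. In a function class that contains the Gaussian kernel spaces and all Lie--Poisson tensors, the tensor and the Hamiltonian can be learned together from polynomially many noisy observations.

The result has limits. The exponent $\gamma$ produced by the proof is very small and depends on the system, and we do not know whether the rate can approach $N^{-1/2}$. The constants are not effective, and the theorem does not certify any particular Hamiltonian. Analyticity is used essentially, and it would be interesting to know what survives for finitely smooth tensors.

\appendix
\section{Appendices}

\subsection{The proof of Proposition \ref{orbits}}\label{app:orbits}

{\bf(i)} The symplectic change $\theta=\varphi+t\Omega(J,y)$ turns \eqref{reduced} into the Hamiltonian system of $k-k^0$, composed with that change. For $t\le T_\nu\pl1$, this Hamiltonian has $C^8$ norm $\pl M^{-\ell}$. By Gr\"onwall's inequality, the $C^6$ distance from its flow to the identity is $\pl M^{-\ell}$. Undoing the change proves {\bf(i)}.

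\medskip\noindent{\bf(ii)} By {\bf(i)}, a solution is determined by $y$, its initial angle $\theta$, and its final action $J'$. Along that solution define
\begin{equation}\label{action}
S(\theta,J',y)=\int_0^{T_\nu}\big(k-\nu\cdot J'+(J'-J(\tau))\cdot\dot\theta(\tau)\big)\,d\tau .
\end{equation}
This function is periodic in $\theta$, and {\bf(i)} gives the stated estimate. Let $\theta$, $J'$, and the function $k$ vary. An integration by parts and \eqref{reduced} yield
\begin{equation}\label{var}
\delta S=(J(0)-J')\cdot\delta\theta+(\theta(T_\nu)-T_\nu\nu-\theta)\cdot\delta J'+\int_0^{T_\nu}\delta k\,d\tau .
\end{equation}
Since $T_\nu\nu\in2\pi\mathbb Z^m$, this proves \eqref{gen}.

Because $\partial_J\Omega$ is invertible, the equation $\partial_{J'}S=0$ has a smooth periodic solution $J'(\theta)$ with $|J'-J_\nu|\pl M^{-\ell}$. A maximum of $S(\theta,J'(\theta),y)$ on $\mathbb T^m$ is a critical point of $S(\cdot,\cdot,y)$, and hence a fixed point of $\Pi_\nu$.

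\medskip\noindent{\bf Counting admissible vectors.} At each level, the values $\Omega(J,y)$ with $\widehat J\in[-\frac12,\frac12]^m$ cover a cube of side $M^{-1/2}/C$.

Consider the tuples $(b_j)\in[M,2M]^m$ with all $b_j\equiv1$ modulo $(8m^2)!$. The proportion in which two entries share a prime factor is at most
\[
m^2\sum_{8m^2<p\le2M}\big(p^{-1}+O(M^{-1})\big)^2\le\tfrac12 .
\]
So at least $M^m/C$ tuples are pairwise coprime. Euler's function $\varphi$ has the property that the mean of $b/\varphi(b)$ is bounded. By Markov's inequality we may therefore also require $\varphi(b_j)\ge b_j/C$, at the cost of half of the tuples.

For such a $b_j$, an interval of length $M^{1/2}/C$ contains at least $M^{1/2}/C'$ integers prime to $b_j$. This follows by inclusion and exclusion, since $b_j$ has $O(M^{1/4})$ divisors. Hence there are at least $M^{3m/2}/C$ admissible vectors. Distinct fractions differ by at least $1/(4M^2)$, so a cube of side $M^{-3/2}=\rho^2/M$ contains at most $CM^{m/2}$ admissible vectors. The points $\widehat J_\nu$ therefore meet at least $M^m/C$ cubes of the grid of mesh $1/M$.

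\medskip\noindent{\bf(iii)} By the Chinese remainder theorem, the closed line $t\mapsto(\theta+t\nu,t)$ is $C/M$-dense in $\mathbb T^{m+1}$. By {\bf(i)} and {\bf(ii)}, the orbit of $x_{y,\nu}$ follows such a line, with $J=J_\nu$, up to an error $\pl M^{-\ell}$. Together with the count above, this shows that the points of $U$ within distance $\delta=C\rho/M$ of $Z_M$ have volume at least $\rho^d/C_1$.

Let $p$ be nonconstant of degree $s\le\kappa_0M$, and let $a>\sup_{Z_M}|p|$. By (P2), if $\kappa_0$ is small, the points of $U$ within distance $\delta$ of $\{p^2=a^2\}$ have volume at most $\rho^d/(2C_1)$. At every other point within distance $\delta$ of $Z_M$ we have $|p|<a$, by the intermediate value theorem. Now (P1) gives $\sup_U|p|\le C^sa$. \qed

\subsection{The proof of Lemma \ref{alg}}\label{app:alg}

The $3$-jet of $\Pi_l$ at $x_l$ is a polynomial in $\mathbf j$ and $1/\det(1+\partial_\theta\partial_{J'}S_l)$, and $\det D\Pi_l=1$. After clearing denominators, each of \eqref{ra}--\eqref{rc} asks for a bound on $\Lambda v$ in terms of $\mathsf A(\mathbf j)v$. Here $v$ lists the jets of the tensor, $\Lambda$ is a constant matrix, and $\mathsf A$ is a polynomial matrix.

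Suppose that $\mathsf A(\mathbf j)v=0$ implies $\Lambda v=0$ for all $\mathbf j$ in a nonempty open set. Then the rows of $\Lambda$ lie in the row space of $\mathsf A$ over the field of rational functions. Hence $\Phi\Lambda=\mathsf W\mathsf A$ for a nonzero polynomial $\Phi$ and a polynomial matrix $\mathsf W$, and the required bound follows. A nonconstant common multiple of these finitely many polynomials serves for all three inequalities. It remains to find the open set.

We impose three conditions.
\begin{itemize}
\item Each $D_u\Pi_l(x_l)$ has real eigenvalues $\lambda_j^{\pm1}$, $\lambda_j>1$, with no multiplicative relation of order at most four.
\item On the level of $x_l$, write the Birkhoff normal form of $\Pi_l$, up to terms of order four, as $\mathsf D\circ\exp X_{\mathcal Q}$. Here $\mathsf D$ is diagonal, $\mathcal Q=\frac12\sum Q_{jk}I_jI_k$ with $Q$ symmetric, and $I_j=q_jp_j$. We require $Q_{jk}\ne0$ for $j\neq k$.
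\item Let $t_l(y)$ be the trace of $D_u\Pi_l$ at the fixed point that continues $x_l$ to nearby $y$. We require $dt_0,\dots,dt_r$ to be linearly independent.
\end{itemize}
These conditions are open in $\mathbf j$. They hold at $y=(y_0,\dots,y_r)=0$ for the time-one maps of $\sum_j\alpha_jI_j+y_lI_1+(\sum_jI_j)^2$, with generic small $\alpha_j>0$. We now assume them and check that the left sides vanish when the right sides do.

For \eqref{ra}, we have $\partial_uF\,(D_u\Pi_l-1)=0$, so $\partial_uF=0$.

For \eqref{rb}, the identity $D\Pi_l\,Y=Y\circ\Pi_l$ holds to first order at $x_l$. At order zero it says that $Y(x_l)$ is tangent to the manifold of fixed points, which is a graph over $y$. At order one it reads
\[
D^2\Pi_l(Y,\cdot)=DY\,D\Pi_l-D\Pi_l\,DY .
\]
Taking traces gives $dt_l(v)=0$, where $v=dy(Y(x_l))$ does not depend on $l$. Hence $v=0$, and so $Y(x_l)=0$.

For \eqref{rc}, the $2$-jet of $\beta$ restricts to an invariant $2$-jet $\beta^{(0)}+\beta^{(1)}+\beta^{(2)}$ of a bivector on the level. We use the normal form coordinates, which preserve $\beta_0$. At order zero, invariance gives $\beta^{(0)}=\sum a_j\partial_{q_j}\wedge\partial_{p_j}$. At order two it gives
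\[
(\mathsf D^*-1)\beta^{(2)}+\Lie_{X_{\mathcal Q}}\beta^{(0)}=0 .
\]
The second term is fixed by the diagonalizable operator $\mathsf D^*$ and lies in the range of $\mathsf D^*-1$, so it vanishes. With $Z_j=q_j\partial_{q_j}-p_j\partial_{p_j}$ we have $X_{\mathcal Q}=\sum Q_{jk}I_kZ_j$, and therefore
\[
0=\Lie_{X_{\mathcal Q}}\beta^{(0)}=\pm\sum_{j<k}Q_{jk}(a_k-a_j)\,Z_j\wedge Z_k .
\]
So all the $a_j$ are equal. \qed

\subsection{The proof of Proposition \ref{KS}}\label{app:KS}

Fix $M$, a model, a level $y_*$, and distinct admissible vectors $\nu_0,\dots,\nu_r$. For each $M$ there are at most $M^C$ such choices, and none of them depends on $H$. Write $J_l=J_{\nu_l}$, $T_l=T_{\nu_l}$, and $S_l=S_{\nu_l}$. Note that $|J_l-J_{l'}|\ge M^{-2}/C$ for $l\ne l'$. Let
\[
\mathcal V=\prod_{l=0}^r\big(\mathbb T^m\times\{|J'-J_l|\le M^{-\ell/2}\}\big).
\]
For $H$ close to the model and $\mathbf u=(u_l)\in\mathcal V$, let $\Psi_H(\mathbf u)$ be the list of the full $4$-jets of $S_l$ at $(u_l,y_*)$. It includes the $2m(r+1)$ numbers $\partial_uS_l$ and the list $\mathbf j$.

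\medskip\noindent{\bf Step 1: Perturbations that move all the jets.}
For each $l$, write $\nu_l=(a_j/b_j)_j$ and $\psi_j=b_j\theta_j-a_j\tau$. Consider the functions
\begin{equation}\label{pert}
g=\chi_l(J)\,\sigma(\psi)\,(J-J_l)^\alpha(y-y_*)^{\alpha'},\qquad\chi_l(J)=\prod_{l'\ne l}\frac{|J-J_{l'}|^6}{|J_l-J_{l'}|^6}.
\end{equation}
Here $|\alpha|+|\alpha'|\le4$, and $\sigma$ runs through a fixed basis of the real trigonometric polynomials of degree at most two in each $\psi_j$. List all these functions, for all $l$, as $g_1,\dots,g_{n_0}$. The number $n_0$ is bounded in terms of $d$, and $\|g_i\|_{C^6}\pl1$.

For $w\in\R^{n_0}$ put $g_w=\sum w_ig_i$. Let $\mathsf L(\mathbf u)w$ be the list of the $4$-jets at $(\theta_l,J_l,y_*)$ of the functions
\begin{equation}\label{avg}
(\theta,J',y)\longmapsto\int_0^{T_l}g_w\big(\theta+\tau\Omega(J',y),J',\tau,y\big)\,d\tau ,
\end{equation}
where $\theta_l$ is the angle of $u_l$. We claim that $\mathsf L(\mathbf u)$ has a right inverse of norm $\pl1$.

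The factors $\chi_l$ make $\mathsf L(\mathbf u)$ block diagonal, so consider one $l$. Trigonometric polynomials of degree two realize all $4$-jets in one variable, uniformly in the base point, and $\chi_l(J_l)=1$. Hence the map from $w$ to the $4$-jet of $g_w|_{\tau=0}$ has a right inverse of norm $\pl1$. The jet of \eqref{avg} is obtained from this jet by applying
\[
\int_0^{T_l}e^{\tau\mathcal N}d\tau,\qquad\mathcal N=(\Omega(J',y)-\nu_l)\cdot\partial_\theta .
\]
The coefficients of $\mathcal N$ vanish at the base point and do not depend on $\theta$, so $\mathcal N^5=0$ on $4$-jets. The integral is therefore $T_l$ times a unipotent operator of norm $\pl1$. Its inverse has norm $\pl1$, which proves the claim.

\medskip\noindent{\bf Step 2: Realization in $\mathcal H_K$.}
On $\mathcal D$ define
\[
h_i^\sharp=\partial_{I_n}h^0(I,c)\;g_i\big(\theta,J,\tau,(h^0(I,c),c)\big).
\]
We claim that there are $h_i\in\mathcal H_K$ with
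\begin{equation}\label{cost}
\|h_i\|_{\mathcal H_K}\le M^{CM},\qquad\|h_i-h_i^\sharp\|_{C^6(\mathcal D)}\pl e^{-M}.
\end{equation}
The function $h_i^\sharp$ is a sum of boundedly many terms. Each term is a holomorphic function of $(I,c)$, of size $\pl1$ on a fixed ball, times characters of the $n$ angles with frequencies at most $CM$. A character of the $j$-th angle has the form
\[
\Big(\frac{q_j\pm ip_j}{\sqrt2\,\rho}\Big)^{a}\,t^{-a/2},\qquad t=I_j/\rho^2\in[1,2],\quad0\le a\le CM .
\]
The function $t^{-a/2}$ is bounded by $2^{a/2}$ on the disc $|t-\frac32|\le1$. Its Taylor polynomial of degree $s$ at $\frac32$ thus has error at most $4\cdot2^{a/2}(3/4)^s$ on $|t-\frac32|\le\frac34$. The first factor has $C^6(\mathcal D)$ norm $\pl2^{a/2}$. Taking $s=C'M$ with $C'$ large, we obtain a function $\widetilde h_i$ within $e^{-M}$ of $h_i^\sharp$ in $C^6(\mathcal D)$. It is real at real points, and it is holomorphic and bounded by $M^{CM}$ on a ball of fixed radius.

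Near the center of the model, $d$ of the ambient coordinates form a holomorphic chart. Let $p$ be the Taylor polynomial of degree $s'=C''M$ of $e^{x\cdot x/\eta^2}\widetilde h_i$ in these coordinates, and put $h_i=e^{-x\cdot x/\eta^2}p$. On the complex ball of radius $C\rho$ we have
\[
|h_i-\widetilde h_i|\le M^{CM}(C\rho)^{s'}\le e^{-M}
\]
if $C''$ is large. The coefficients of $p$, expanded about the origin of $\R^D$, are at most $M^{CM}$. Now \eqref{basis} and Cauchy's estimates give \eqref{cost}.

\medskip\noindent{\bf Step 3: The derivative of the jets.}
Put $h_w=\sum w_ih_i$. Choose $\delta=M^{-CM}$ such that $\|h_w\|_{\mathcal H_K}\le e^{-M}$ for $|w|\le\delta$. Then $h_w=O(e^{-M})$ on bounded complex sets. So if $H+h_w$ is close to the model for one $w$ in this ball, then \eqref{close} holds with a doubled right side for all $w$ in the ball.

Assume this, and differentiate the equation that defines $k$ for $H+h_w$. We get $\partial_{w_i}k=h_i/\partial_{I_n}(H+h_w)$. By \eqref{close} and \eqref{cost}, its $C^5$ distance to $g_i$ is $\pl M^{-\ell}$. Insert this into \eqref{var}, replace the solution by the shear using Proposition \ref{orbits}{\bf(i)}, and move the base point of the jet from $J'$ to $J_l$. The result is
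\begin{equation}\label{subm}
\big\|D_w\Psi_{H+h_w}(\mathbf u)-\mathsf L(\mathbf u)\big\|\pl M^{-\ell/2}\qquad(|w|\le\delta,\ \mathbf u\in\mathcal V).
\end{equation}

Slice the ball $|w|\le\delta$ by the translates of $(\ker\mathsf L(\mathbf u))^\perp$. The slices are convex and have the same dimension as the space of jets. By Step 1 and \eqref{subm}, on each slice $w\mapsto\Psi_{H+h_w}(\mathbf u)$ is injective, and its inverse has Lipschitz constant $\pl1$. By Fubini's theorem, every measurable set $\mathcal S$ of jets satisfies
\begin{equation}\label{pull}
\operatorname{vol}\{|w|\le\delta:\Psi_{H+h_w}(\mathbf u)\in\mathcal S\}\pl\operatorname{vol}\mathcal S .
\end{equation}

\medskip\noindent{\bf Step 4: The probability estimate.}
For $0<\zeta<1$, let $\mathcal B$ be the set of Hamiltonians close to the model for which some $\mathbf u\in\mathcal V$ satisfies $\partial_uS_l=0$ for all $l$ and $|\Phi(\mathbf j)|\le\zeta$. This set is closed under uniform convergence on the polydisc in \eqref{close}, and hence measurable.

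Choose a $\zeta$-net of $\mathcal V$ with at most $C\zeta^{-2m(r+1)}$ points. We have $\|S_l\|_{C^5}\pl1$. So if $H+h_w\in\mathcal B$, then at some point of the net the jets lie in a set $\mathcal S$ defined by bounds of the form
\[
|\Psi|\pl1,\qquad|\partial_uS_l|\pl\zeta\quad(0\le l\le r),\qquad|\Phi(\mathbf j)|\pl\zeta .
\]
By (P1) applied to $\Phi$, we have $\operatorname{vol}\mathcal S\pl\zeta^{2m(r+1)+1/\deg\Phi}$. Summing \eqref{pull} over the net, we find that for every $H$,
\[
\frac{\operatorname{vol}\{|w|\le\delta:H+h_w\in\mathcal B\}}{\operatorname{vol}\{|w|\le\delta\}}\pl\delta^{-n_0}\zeta^{1/\deg\Phi}.
\]
For $\zeta=M^{-C_*M}$ with $C_*$ large, this ratio is at most $e^{-2M-1}$. Averaging \eqref{CM} over $h=h_w$ with $|w|\le\delta$ gives $\mathbb P(H\in\mathcal B)\le e^{-M}$.

The fixed points $x_{y_*,\nu_l}$ define a point of $\mathcal V$ at which all $\partial_uS_l$ vanish. Since $\sum_MM^Ce^{-M}<\infty$, the Borel--Cantelli lemma completes the proof. \qed

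\end{document}
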